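# Splitting and pruning one-hidden-layer networks: a nonlinear Kadison–Singer theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Consider a one-hidden-layer network with vector output whose two weight matrices have operator norm at most 1. Suppose that its activation functions are 1-Lipschitz, vanish at zero, and have derivatives of total variation at most $\kappa$. For $\kappa\ge2$ and $0<\varepsilon\le1/2$ put $D_0=C\varepsilon^{-2}\log(1/\varepsilon)\log(\kappa/\varepsilon)$.

We prove that if all weight vectors have squared norm at most $1/D_0$, then the hidden units can be split into two sets, each computing one half of the network with error at most $\varepsilon\|x\|$ at every input $x$. Without the assumption on the weight vectors, the network can be pruned with the same error to $rD_0$ reweighted units. Here $r$ is the sum of the squared Frobenius norms of the two matrices, so it is at most the input dimension plus the output dimension. The factors $\varepsilon^{-2}$ and $\log\kappa$ are each necessary.

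Randomized algorithms find the splitting and the pruning in polynomially many real operations. Their guarantee covers all inputs with norm in a prescribed range, and all inputs for ReLU units without biases. For linear activations, our argument derives Weaver's form of the Kadison–Singer theorem from the Lovász local lemma, with a logarithmic loss in the bound.

**Keywords:**
randomized pruning, uniform error estimate, time complexity, Kadison–Singer problem, discrepancy, local lemma

Šámalová and Šámal [SS08] asked how a network with too many hidden units can be reduced, and at what computational price. They compared the iterative method of Jones and Barron [Jo92, Ba93] with Maurey's sampling method [Ps81, DDGS93], and proposed pruning by independent sampling. Their error bounds need a norm of nontrivial Rademacher type, which excludes the worst-case error over all inputs. The bounds also depend on the sum $\rho$ of the sizes of the units. Even in type 2 they call for about $\rho^2/\varepsilon^2$ units, and $\rho$ can be proportional to the dimension for a network with bounded operator norms.

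Much more is known for linear units. Batson, Spielman and Srivastava [BSS12] showed that a number of terms proportional to the dimension suffices, and Cohen, Nelson and Woodruff [CNW16] gave the version for matrix products and stable rank. Marcus, Spielman and Srivastava [MSS15] proved that a sum of small rank-one matrices can be split into two nearly equal halves with no reweighting. This settled Weaver's conjecture [We04], and with it the Kadison–Singer problem. Their proofs use resolvents and characteristic polynomials, which have no evident counterpart for a nonlinear network.

Existing nonlinear results take other forms. Coresets [MFZBO20] and derivative matching [WWZ26] give pruning guarantees that do not depend on data. Sums of nonnegative losses can be sparsified with logarithmic overhead in the dimension [JLLS24]. Reis and Rothvoss [RR26] obtained linear size for sums of absolute values, without a polynomial-time construction. Linear size with equal weights for sums of $p$-th powers, $0<p\le2$, is treated in [Lp26]. The terms that arise from a network are signed, nonconvex and in general not homogeneous.

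We prove a splitting theorem for such terms and make it algorithmic. Both methods compared in [SS08] take part in the proof. The iterative method writes an arbitrary input as a short combination of weight vectors at every scale. Random halving then breaks each combination into patterns from one fixed catalogue, in which the patterns containing any given unit have small total weight. This last property is what the local lemma requires.

Section 1 states the results. Section 2 treats the iterative expansion, and Section 3 builds the catalogue. Section 4 gives the algorithms and finishes the proofs. Lower bounds follow in Section 5.

## 1 Splitting and Pruning Theorems

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the maximum norm on $\mathbb R^k$. Throughout, $\kappa\ge2$ and $0<\varepsilon\le1/2$.

**Definition 1.1 (Admissible network)** *A network*
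$$F(x)=\sum_{i=1}^N v_i\,\sigma_i(\langle w_i,x\rangle),\qquad w_i\in\mathbb R^d,\quad v_i\in\mathbb R^{d'},$$
*is $\kappa$-admissible if:*

1. *the matrix $W$ with rows $w_i$ and the matrix $V$ with columns $v_i$ satisfy $\|W\|,\|V\|\le1$;*
2. *each $\sigma_i$ is 1-Lipschitz, $\sigma_i(0)=0$, and $\sigma_i'$ has a representative of total variation at most $\kappa$.*

Condition 2 is preserved when $\sigma(a)$ is replaced by $(\sigma(ta+b)-\sigma(b))/t$ with $t>0$. So condition 1 is only a normalization, and arbitrary biases are covered once the value at $x=0$ is moved to the output bias. ReLU, leaky ReLU, logistic, tanh and softplus units all qualify with $\kappa=2$.

With a sufficiently large absolute constant $C_0$, put
$$D_0=C_0\,\varepsilon^{-2}\log(1/\varepsilon)\log(\kappa/\varepsilon).$$

**Theorem 1.2 (Splitting)** *Let $F$ be $\kappa$-admissible, with $\|v_i\|^2,\|w_i\|^2\le1/D_0$ for all $i$. Then the units can be partitioned into sets $I_1,I_2$ so that for $j=1,2$ and all $x\in\mathbb R^d$*
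$$\Big\|\sum_{i\in I_j}v_i\sigma_i(\langle w_i,x\rangle)-\tfrac12F(x)\Big\|\le\varepsilon\|x\|.$$

**Theorem 1.3 (Pruning)** *Let $F$ be $\kappa$-admissible and $r=\|V\|_F^2+\|W\|_F^2$, so that $r\le d+d'$. There are weights $s_i\in\{0,1,2,4,\dots\}$, at most $rD_0$ of them nonzero, such that for all $x\in\mathbb R^d$*
$$\Big\|\sum_i s_iv_i\sigma_i(\langle w_i,x\rangle)-F(x)\Big\|\le\varepsilon\|x\|.$$
*Moreover, $\sum_is_iw_iw_i^T$ and $\sum_is_iv_iv_i^T$ have norm at most 2, and $\sum_is_i(\|v_i\|^2+\|w_i\|^2)\le r$.*

As in [SS08], an operation with real numbers has unit cost. This includes evaluating an elementary function or an activation function.

**Theorem 1.4 (Time complexity)** *Let $\Omega\ge2$ and $0<p<1$. Under the assumptions of Theorem 1.2 or 1.3, a randomized algorithm finds a partition or weights which, with probability at least $1-p$, satisfy that theorem for all $x$ with $1/\Omega\le\|x\|\le\Omega$. Its expected time is bounded by a polynomial in $N,d,d',1/p,\log\Omega$ that does not depend on $\varepsilon$ or $\kappa$.*

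For positively homogeneous activations, scaling removes the restriction on $\|x\|$.

All three theorems follow from one statement about signs. Let $A_1,\dots,A_N$ be linear maps from a Euclidean space to $\mathbb R^k$, and denote their $kN$ rows by $\ell_u$, $u\in\mathcal U$. We assume $D\ge2$ and
$$\|\ell_u\|\le1,\qquad \sum_i\|A_iz\|^2\le D\|z\|^2\quad\text{for all }z.\tag{1.1}$$
Call $\varphi:\mathbb R^k\to\mathbb R$ *$\kappa$-tame* if $\varphi(0)=0$,
$$|\varphi(\alpha)-\varphi(\alpha')|\le\max(|\alpha|,|\alpha'|)\,|\alpha-\alpha'|,$$
and for each $\alpha$ the function $t\mapsto t^{-2}\varphi(t\alpha)$ has total variation at most $\kappa|\alpha|^2$ on $(0,\infty)$. From now on, $C$ denotes constants that depend only on $k$.

**Theorem 1.5 (Balancing tame functions)** *Assume (1.1), and let $\varphi_1,\dots,\varphi_N$ be $\kappa$-tame. Suppose that $\lambda=D/\log(\kappa D)\ge22k$, and put $\Delta(D)=\sqrt{(\log\lambda)/\lambda}$. Then there are signs $\xi_i=\pm1$ such that*
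$$\Big|\sum_i\xi_i\varphi_i(A_iz)\Big|\le C\,D\,\Delta(D)\,\|z\|^2\quad\text{for all }z.\tag{1.2}$$

For $k=1$ and $\varphi_i(a)=a^2/2$, this gives $\|\sum_i\xi_i\ell_i\ell_i^T\|\le C\sqrt D\log D$. Taking $D$ large yields Weaver's statement $KS_2$. In this special case [MSS15] gives the better bound $C\sqrt D$. We use neither that result nor [BSS12].

## 2 Iterative Expansion

The letter $t$ now ranges over the integer powers of 2. The following perceptron-type iteration is used only in the analysis.

Given $z$, start with the approximant $0$ and go through the scales $t<\|z\|$ in decreasing order. At scale $t$, as long as some $\ell\in\{\pm\ell_u\}$ has scalar product greater than $t$ with the residual, add $t\ell$ to the approximant. Let $n_t$ be the number of steps at scale $t$, and let $z_t$ be the approximant after them. For $t\ge\|z\|$ put $n_t=0$ and $z_t=0$.

**Lemma 2.1 (Iterative rates at all scales)** *Assume (1.1). Then $|A_i(z-z_t)|\le t$ for all $i$ and $t$, and $\sum_tt^2n_t\le\|z\|^2$. For $0<\gamma\le1$,*
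$$\sum_tt^2\,\#\{i:|A_iz_t|>\gamma t\}\le C\gamma^{-3}D\|z\|^2.\tag{2.1}$$

**Proof:** A step at scale $t$ lowers the squared norm of the residual by at least $2t^2-t^2$. This and the stopping rule give the first two claims.

Put $y_t=z_t-z_{2t}$. It is $t$ times a sum of $n_t$ signed rows, and $|\langle\ell_u,y_t\rangle|\le3t$ for all $u$. Hence $\|y_t\|^2\le3t^2n_t$, and so $\sum_{i,t}|A_iy_t|^2\le3D\|z\|^2$.

Let $h=\lceil\log_2(3/\gamma)\rceil$ and write
$$z_t=z-(z-z_{2^{-h}t})-\sum_{l=1}^hy_{2^{-l}t}.$$
If $|A_iz_t|>\gamma t$, then $|A_iz|>\gamma t/3$ or $\sum_{l=1}^h|A_iy_{2^{-l}t}|>\gamma t/3$. Pairs $(i,t)$ of the first kind contribute at most $12\gamma^{-2}D\|z\|^2$ to (2.1). Pairs of the second kind satisfy $t^2\le9\gamma^{-2}h\sum_l|A_iy_{2^{-l}t}|^2$, so they contribute at most $27\gamma^{-2}h^2D\|z\|^2$. □

Next we write $\varphi_i(A_iz)$ as a sum over scales. Decompositions by magnitude of this kind are familiar from work on restricted isometries [HR16], and a multiscale estimate of residuals also appears in [Lp26].

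Let $\chi$ be 0 on $[0,4]$ and 1 on $[5,\infty)$. Let $\zeta$ be 1 on $[0,\lambda]$ and 0 on $[2\lambda,\infty)$. Both are linear in between. Define
$$h_{i,t}(\alpha)=t^{-2}\varphi_i(t\alpha)\,\zeta(|\alpha|),$$
$$\psi_{i,t}(\alpha,\alpha')=h_{i,t}(\alpha)\chi(|\alpha|)-h_{i,t}(\alpha')\chi(|\alpha'|/2).$$
The function $h_{i,t}$ is $3s$-Lipschitz on $\{|\alpha|\le s\}$ and vanishes for $|\alpha|\ge2\lambda$. Together with tameness, this gives two properties.

- **(P1)** $\psi_{i,t}$ is $C\lambda$-Lipschitz, is bounded by $8\lambda^2$, and vanishes when $|\alpha|,|\alpha'|\le4$.
- **(P2)** At a fixed argument, $t\mapsto\psi_{i,t}$ has total variation at most $8\kappa\lambda^2$.

**Lemma 2.2 (Sum over scales)** *Under the assumptions of Theorem 1.5, put $a_{t,i}=(A_iz_t/t,\;A_iz_{2t}/t)$ and $b=|A_iz|$. Then $|\psi_{i,t}(a_{t,i})|\le Cb/t$, and*
$$\Big|\varphi_i(A_iz)-\sum_tt^2\psi_{i,t}(a_{t,i})\Big|\le\frac{Cb^2}{\lambda},\qquad\sum_tt^2\psi_{i,t}(a_{t,i})^2\le Cb^2\log\lambda.$$

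**Proof:** The two components of $a_{t,i}$ are within 1 and 2 of $A_iz/t$. So $\psi_{i,t}(a_{t,i})=0$ unless $3<b/t<2\lambda+2$, and we may assume $b>0$.

For $b/t\le12$, both terms of $\psi_{i,t}$ are bounded by a constant. For $b/t>12$, both factors $\chi$ equal 1, and the Lipschitz bound on $h_{i,t}$ gives $|\psi_{i,t}(a_{t,i})|\le9(b/t+2)$. This proves the first claim. The last claim follows because only $C\log\lambda$ scales contribute.

Let $t_0$ be the smallest scale with $b/t_0\le\lambda-2$. Then $t_0\le Cb/\lambda$ and $b/t_0\ge10$. For $t\ge t_0$ both factors $\zeta$ equal 1, and
$$t^2\psi_{i,t}(a_{t,i})=f_t-f_{2t},\qquad\text{where } f_t=\varphi_i(A_iz_t)\,\chi(|A_iz_t|/t).$$
These terms sum to $f_{t_0}=\varphi_i(A_iz_{t_0})$, which is within $Cbt_0$ of $\varphi_i(A_iz)$. By the first claim, the scales $t<t_0$ contribute at most $Cbt_0$. □

## 3 Local Descriptions

In this section we assume only (1.1) and $D\ge11k$.

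A *pattern* is a nonzero vector $g=(g_1,\dots,g_N)$ with $g_i\in\mathbb R^k$. Its support is the set of units $i$ with $g_i\ne0$, and $\#g$ is the size of the support. A *catalogue* is a countable indexed family of patterns with weights $\pi(g)>0$. One vector may occur under several indices, which count as different members.

The *cost* of a member is $K(g)=-\log\pi(g)$. The *load* of the catalogue is
$$\max_i\sum_{g:\,g_i\ne0}\pi(g).$$
For $j\ge0$ we put
$$R_j=2^jD,\qquad\theta_j=R_j^{-3},\qquad\Lambda_j=R_j^{12}.$$

Naming one row costs about $\log N$. The next proposition replaces this by $C\log D$, and it is the main step of the paper.

**Proposition 3.1 (Decomposition into cheap patterns)** *There is a catalogue $\mathcal G_0$ of load at most $1/\Lambda_0$ with the following property. Let $c\in\mathbb Z^{\mathcal U}$, and put*
$$a_i=A_i\sum_uc_u\ell_u,\qquad L(c)=\sum_{j\ge0}\Lambda_j^{-1}\,\#\{i:|a_i|>\theta_j/2\}.$$
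*Then there is a set $\mathcal P\subset\mathcal G_0$ of at most $C\|c\|_1$ patterns with disjoint supports such that*

1. *$|a_i-\sum_{g\in\mathcal P}g_i|\le8D^{-3}$ for all but $C\|c\|_1/D^4$ units $i$;*
2. *$\sum_{g\in\mathcal P}\big(K(g)+\#g/\Lambda_0\big)\le C\big(\|c\|_1\log D+L(c)\big)$.*

### 3.1 Spanning Trees

Let $Q$ be a symmetric nonnegative weight on the pairs of a countable set. The weight of a tree is the product of the weights of its edges. For a finite nonempty set $T$, let $\tau(T)$ be the total weight of its spanning trees, so that $\tau(T)=1$ for a singleton.

We need two known facts, and include their short proofs. The first is the tree estimate used in cluster expansions [KP86].

**Lemma 3.2 (Rooted trees)** *Let $w,b\ge0$ satisfy $\sum_{v'}Q(v,v')w(v')e^{b(v')}\le b(v)$ for all $v$. Then for all $v$*
$$\sum_{T\ni v}\tau(T)\prod_{v'\in T}w(v')\le w(v)e^{b(v)}.$$

**Proof:** Let $Z_h(v)$ be the total weight of the trees of depth at most $h$ rooted at $v$, with a factor $w(v')$ for each vertex $v'\neq v$. Then $Z_0=1$. Dropping the requirement that the branches be disjoint gives
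$$Z_{h+1}(v)\le\prod_{v'}\big(1+Q(v,v')w(v')Z_h(v')\big).$$
By induction, $Z_h(v)\le e^{b(v)}$ for all $h$. □

The second combines the strong components of Benczúr and Karger [BK96] with a lower bound on the number of spanning trees (compare [OT17]).

**Lemma 3.3 (Well-connected parts)** *For $\eta>0$, every finite set $U$ has a partition in which the edges between different parts have total weight at most $\eta|U|$, and each part $T$ has $\tau(T)\ge(\eta/2)^{|T|-1}$.*

**Proof:** While some part has a cut of weight less than $\eta$, divide it along that cut. This happens at most $|U|$ times.

Now let $G$ be a weighted graph on $n\ge2$ vertices in which every cut has weight at least $\eta$. Its edges have total weight at least $n\eta/2$. Contracting an edge $e$ preserves the condition on cuts, and
$$(n-1)\tau(G)=\sum_eQ(e)\,\tau(G/e).$$
Induction on $n$ gives $\tau(G)\ge(\eta/2)^{n-1}$. □

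### 3.2 The Catalogue

Write $[g]_\theta$ for the vector obtained from $g$ by setting to zero every $g_i$ with $|g_i|\le\theta$. Define
$$q_{iu}=\|A_i\ell_u\|^2,\qquad Q(u,v)=\sum_iq_{iu}q_{iv}\qquad(u,v\in\mathcal U).$$
By (1.1),
$$\sum_iq_{iu}\le D,\qquad\sum_uq_{iu}\le kD,\qquad\sum_vQ(u,v)\le kD^2.\tag{3.1}$$

**Basic patterns.** The catalogue $\mathcal B_j$ is indexed by the nonempty sets $T\subset\mathcal U$ together with signs $\omega\in\{\pm1\}^T$. The pattern is $[f^T]_{\theta_j}$, where
$$f_i^T=2^jA_i\sum_{u\in T}\omega_u\ell_u.$$
Its weight is $\beta_j(T)=\tau(T)R_j^{-12|T|}$. Indices with zero pattern or zero weight are omitted.

Lemma 3.2 with $w=4R_j^{-12}$ and $b=1$ gives
$$\sum_{T\ni u}4^{|T|}\beta_j(T)\le4eR_j^{-12}.\tag{3.2}$$
If $|f_i^T|>\theta_j$, then $1\le R_j^8|T|\sum_{u\in T}q_{iu}$ by the Cauchy–Schwarz inequality. So the patterns containing a unit $i$ have total weight at most
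$$R_j^8\sum_uq_{iu}\sum_{T\ni u}|T|\,2^{|T|}\beta_j(T)\le4ekDR_j^{-4}\le1.$$
Thus $\mathcal B_j$ has load at most 1.

**Merged patterns.** Suppose that $\mathcal G_{j+1}$ is defined and has load at most 1. Join two members of the disjoint union $\mathcal B_j\sqcup\mathcal G_{j+1}$ when their supports meet, and put
$$w_j(g)=\frac{\pi(g)}{2\Lambda_j}\,e^{-\#g/\Lambda_j}.$$
The catalogue $\mathcal G_j$ is indexed by the finite nonempty connected sets $\Gamma$ in this graph. The pattern of $\Gamma$ is $[\sum_{g\in\Gamma}g]_{4\theta_j}$, and its weight is $\prod_{g\in\Gamma}w_j(g)$. Zero patterns are again omitted.

Put $b(g)=\#g/\Lambda_j$. For every unit $i$,
$$\sum_{g:\,g_i\ne0}w_j(g)e^{b(g)}\le1/\Lambda_j.$$
So Lemma 3.2 applies to this graph with edge weights 1. A connected set has at least one spanning tree, and therefore
$$\sum_{\Gamma:\ g_i\neq0\text{ for some }g\in\Gamma}\ \ \prod_{g\in\Gamma}w_j(g)\le1/\Lambda_j.\tag{3.3}$$
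In particular, $\mathcal G_j$ has load at most $1/\Lambda_j$.

Start this downward recursion from $\mathcal G_J=\emptyset$. Increasing $J$ adds members and changes none of the existing ones. From now on, $\mathcal G_j$ is the union over all $J$. The recursion and (3.3) remain valid.

### 3.3 Random Halving

The signs in $c$ are arbitrary, so many tiny contributions to $a_i$ may add up. We deal with this by writing $c$ as a sum of vectors with random signs. The device is binary rounding as in [LSV86], with the choices made at random.

**Proof of Proposition 3.1:** Let $B=\|c\|_1$. We may assume $B>0$.

*Step 1: halving.* Put $c^0=c$. Given $c^j\in2^j\mathbb Z^{\mathcal U}$, let $U_j$ be the set of $u$ for which $c^j_u/2^j$ is odd. Choose fresh independent uniform signs $\omega_u$ for $u\in U_j$. Put $c_u^{j+1}=c^j_u-2^j\omega_u$ on $U_j$, and leave the other entries unchanged.

On $U_j$ we have $|c_u^j|\ge2^j$, so each $|c^j_u|$ is a martingale. Thus
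$$E\|c^j\|_1=B,\qquad E|U_j|\le2^{-j}B,\qquad\Pr[c^j\ne0]\le2^{-j}B.$$
Almost surely $c^J=0$ for some $J$.

Let $a^j_i=A_i\sum_uc_u^j\ell_u$. Orthogonality of martingale increments and (3.1) give
$$E\sum_i\|a_i^j-a_i\|^2\le\sum_{l<j}4^lD\,E|U_l|\le R_jB.\tag{3.4}$$

*Step 2: one level.* Before drawing the signs on $U_j$, partition $U_j$ by Lemma 3.3 with $\eta=R_j^{-20}$. Then $a^j-a^{j+1}=\sum_Tf^T$, where $T$ runs over the parts.

Let $\mathcal F_j\subset\mathcal B_j$ consist of the nonzero patterns $[f^T]_{\theta_j}$. Lemma 3.3 and Chebyshev's inequality give, respectively,
$$\sum_{g\in\mathcal F_j}K(g)\le33|U_j|\log R_j,\qquad E\sum_{g\in\mathcal F_j}\#g\le\theta_j^{-2}4^jD\,E|U_j|\le R_j^7B.\tag{3.5}$$

Suppose $U_j\neq\emptyset$. For a unit $i$, put $\nu_i^T=\sum_{u\in T}q_{iu}$. Choose a part $T(i)$ that maximizes this number, and let $\rho_i=\sum_{T\ne T(i)}\nu_i^T$. For every part $T$, the sum of $\nu_i^{T'}$ over $T'\ne T$ is at least $\rho_i$. Hence, summing over ordered pairs of parts,
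$$\sum_i\rho_i^2\le\sum_i\sum_{T\ne T'}\nu_i^T\nu_i^{T'}\le2R_j^{-20}|U_j|.$$

Call $i$ *bad at level $j$* if $|\sum_{T\ne T(i)}f_i^T|>\theta_j$, or if $|f_i^T|>\theta_j$ for some $T\ne T(i)$. The fourth moment of a Rademacher sum is at most three times its squared variance. So, given $U_j$, the unit $i$ is bad at level $j$ with probability at most
$$6k\,16^j\theta_j^{-4}\rho_i^2\le6kR_j^{16}\rho_i^2.$$
Let $X$ be the number of units that are bad at some level, and call the other units *good*. Summing over $i$ and $j$, we get $EX\le CB/D^4$. For every good $i$ and every $j$,
$$\Big|a_i^j-a_i^{j+1}-\sum_{g\in\mathcal F_j}g_i\Big|\le2\theta_j.\tag{3.6}$$

*Step 3: merging.* Put $\mathcal P_j=\emptyset$ for $j\ge J$. For $j<J$, let $\mathcal P_j\subset\mathcal G_j$ consist of the nonzero patterns indexed by the connected components of $\mathcal F_j\sqcup\mathcal P_{j+1}$. These patterns have disjoint supports. Their sum $G^j$ satisfies
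$$G^j=\Big[G^{j+1}+\sum_{g\in\mathcal F_j}g\Big]_{4\theta_j}.$$
We claim that for every good $i$
$$|G_i^j-a_i^j|\le8\theta_j,\qquad\text{and}\qquad G^j_i\ne0\ \Rightarrow\ |a_i^j|>\theta_j.\tag{3.7}$$
This is trivial for $j\ge J$. Suppose that it holds for $j+1$. Since $8\theta_{j+1}=\theta_j$, (3.6) shows that the $i$-th entry inside the bracket is within $3\theta_j$ of $a_i^j$. Both parts of (3.7) follow.

By (3.7), a good unit in the support of $G^j$ has $|a_i|>\theta_j/2$ or $|a_i^j-a_i|>\theta_j/2$. With (3.4), this gives
$$E\,\#G^j\le EX+\#\{i:|a_i|>\theta_j/2\}+4R_j^7B.$$
Consequently
$$E\sum_j\#G^j/\Lambda_j\le CB+L(c).\tag{3.8}$$

*Step 4: total cost.* Let $K_j=\sum_{g\in\mathcal P_j}K(g)$. The set $\mathcal F_j\sqcup\mathcal P_{j+1}$ has at most $M_j=\sum_{l\ge j}|U_l|$ members, and $EM_j\le2^{1-j}B$.

Since $w_j\le1$, omitting a component can only lower the cost. The definition of the weights therefore gives
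$$K_j\le K_{j+1}+\sum_{g\in\mathcal F_j}K(g)+M_j\log(2\Lambda_j)+\frac1{\Lambda_j}\Big(\#G^{j+1}+\sum_{g\in\mathcal F_j}\#g\Big).$$
Sum over $j$ and take expectations. Using (3.5), (3.8), $\Lambda_{j+1}=2^{12}\Lambda_j$ and $\sum_j2^{-j}\log R_j\le C\log D$, we obtain
$$E\big(K_0+\#G^0/\Lambda_0\big)\le C\big(B\log D+L(c)\big).$$

By Markov's inequality, there is an outcome in which each of $X$, $M_0$ and $K_0+\#G^0/\Lambda_0$ is at most four times its expectation. For that outcome take $\mathcal P=\mathcal P_0$. □

## 4 Randomized Algorithms

### 4.1 Choosing the Signs

Bilu and Linial [BL06] found good signings of bounded-degree graphs by applying the local lemma to connected sets of vertices. Our catalogue plays the role of those sets. We use the following constructive form of the lemma.

**Theorem 4.1 (Resampling [MT10, HSS11])** *Let $\mathcal E$ be a finite family of events, each determined by a specified subset of finitely many independent random variables. Let $y:\mathcal E\to(0,1)$. For any event $H$ determined by a specified subset of the variables, let $\Pi(H)$ be the product of $1-y(H')$ over the events $H'\in\mathcal E\setminus\{H\}$ that share a variable with $H$. Suppose that $\Pr[H]\le y(H)\Pi(H)$ for all $H\in\mathcal E$.*

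*Sample all the variables. While some event of $\mathcal E$ holds, resample its variables. The expected number of resamplings is at most $\sum_{H\in\mathcal E}y(H)/(1-y(H))$. An event $H\notin\mathcal E$ holds at termination with probability at most $\Pr[H]/\Pi(H)$.*

Assume the hypotheses of Theorem 1.5. The maps $(z,z')\mapsto(A_iz,A_iz')$ satisfy (1.1) with $2k$ in place of $k$. Let $\mathcal G_0$ be their catalogue. For $g\in(\mathbb R^{2k})^N$ put
$$\Psi_t(g)=(\psi_{i,t}(g_i))_{i\le N}.$$
Let $\mathcal S$ be the set of scales in $[1/(\Omega N),\Omega]$.

For each $g\in\mathcal G_0$ we choose a set $\mathcal S(g)\subset\mathcal S$ of representative scales. Scan $\mathcal S$ in increasing order and keep the first scale. Keep a later scale when its vector $\Psi_t(g)$ is at $\ell_1$ distance more than 1 from that of the last scale kept. By (P2),
$$|\mathcal S(g)|\le1+8\kappa\lambda^2\#g.$$
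Define
$$K^*(g)=2K(g)+\log(2|\mathcal S(g)|)+2\#g/\Lambda_0.$$
Since $\log\#g\le\log\Lambda_0+\#g/\Lambda_0$, we have
$$K^*(g)\le2K(g)+3\#g/\Lambda_0+C\log(\kappa D).\tag{4.1}$$
For $t\in\mathcal S(g)$, let $H_{g,t}$ be the event
$$|\langle\xi,\Psi_t(g)\rangle|>\|\Psi_t(g)\|\sqrt{2K^*(g)}.$$
It depends only on the signs in the support of $g$.

**Algorithm 4.2 (Balancing by resampling)**

**Given:** $A_i$, $\varphi_i$, $D$, $\kappa$, $\Omega$, $p$

1. Put $\pi_0=p/N$. List all $g\in\mathcal G_0$ with $\pi(g)\ge\pi_0$, and compute their sets $\mathcal S(g)$.
2. Choose $\xi\in\{\pm1\}^N$ uniformly at random.
3. While some $H_{g,t}$ with a listed $g$ holds, resample the signs in the support of $g$.

**Output:** $\xi$

**Expected time:** polynomial in $N$, the dimension, $1/p$ and $\log\Omega$, for fixed $k$ (Section 4.2)

**Proposition 4.3 (Error of the resampling algorithm)** *With probability at least $1-p$, the output satisfies (1.2) for all $z$ with $1/\Omega\le\|z\|\le\Omega$.*

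**Proof:** Put $y(H_{g,t})=\pi(g)/|\mathcal S(g)|$. The load is at most $1/\Lambda_0$, so $\Pi(H_{g,t})\ge e^{-2\#g/\Lambda_0}$ for listed and unlisted $g$ alike. By Hoeffding's inequality,
$$\Pr[H_{g,t}]\le2e^{-K^*(g)}=\pi(g)\,y(H_{g,t})\,e^{-2\#g/\Lambda_0}.$$
So Theorem 4.1 applies to the listed events, and the expected number of resamplings is at most $N$. The probability that some unlisted event holds at termination is at most
$$\sum_{g:\ \pi(g)<\pi_0}\pi(g)^2\le\pi_0N=p.$$
Suppose that none holds. By the choice of $\mathcal S(g)$, for all $g\in\mathcal G_0$ and all $t\in\mathcal S$,
$$|\langle\xi,\Psi_t(g)\rangle|\le1+(\|\Psi_t(g)\|+1)\sqrt{2K^*(g)}.\tag{4.2}$$

Fix $z$ in the stated range, and expand it as in Section 2. The pair $(z_t/t,z_{2t}/t)$ is an integer combination of rows of the doubled maps. Its coefficient vector $c_t$ satisfies $\|c_t\|_1\le2\sum_{j\ge0}2^jn_{2^jt}$. Lemma 2.1 therefore gives
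$$\sum_tt^2\|c_t\|_1\le4\|z\|^2,\qquad\sum_tt^2L(c_t)\le C\sum_j\Lambda_j^{-1}\theta_j^{-3}D\|z\|^2\le C\|z\|^2.\tag{4.3}$$
Let $\mathcal P(t)$ be the set that Proposition 3.1 provides for $c_t$, and let $G_t$ be the sum of its patterns. By (4.1) and (4.3),
$$\sum_tt^2|\mathcal P(t)|\le C\|z\|^2,\qquad\sum_tt^2\sum_{g\in\mathcal P(t)}K^*(g)\le C\log(\kappa D)\|z\|^2.\tag{4.4}$$

Write $a_t=(a_{t,i})_i$, and consider the error $e_t=\Psi_t(a_t)-\Psi_t(G_t)$. We bound its entries using (P1) and $\lambda\le D$.

- There are at most $C\|c_t\|_1/D^4$ exceptional units, and each has $|e_{t,i}|\le16D^2$.
- Every other unit has $|e_{t,i}|\le CD^{-2}$.
- A nonexceptional unit with $|A_iz|\le t$ has $e_{t,i}=0$, because $|a_{t,i}|\le3$ and $|G_{t,i}|\le4$.

Since $\sum_tt^2\#\{i:|A_iz|>t\}\le2D\|z\|^2$, it follows that
$$\sum_tt^2\big(\|e_t\|_1+\|e_t\|^2\big)\le C\|z\|^2.\tag{4.5}$$
The supports in $\mathcal P(t)$ are disjoint, so $\Psi_t(G_t)$ is the orthogonal sum of the vectors $\Psi_t(g)$, $g\in\mathcal P(t)$. By Lemma 2.2 and (4.5),
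$$\sum_tt^2\sum_{g\in\mathcal P(t)}\|\Psi_t(g)\|^2\le CD\log\lambda\,\|z\|^2.\tag{4.6}$$

For $t>\Omega$ we have $\Psi_t(a_t)=0$. By Lemma 2.2, the scales $t<1/(\Omega N)$ contribute at most $C\|z\|/\Omega\le C\|z\|^2$ to $\sum_tt^2\|\Psi_t(a_t)\|_1$. Lemma 2.2 and (4.5) now yield
$$\Big|\sum_i\xi_i\varphi_i(A_iz)\Big|\le\frac{CD}\lambda\|z\|^2+\sum_{t\in\mathcal S}t^2\sum_{g\in\mathcal P(t)}|\langle\xi,\Psi_t(g)\rangle|.$$
Apply (4.2), and then the Cauchy–Schwarz inequality with (4.4) and (4.6). The double sum is at most
$$C\sqrt{D\log\lambda\,\log(\kappa D)}\,\|z\|^2=CD\Delta(D)\|z\|^2.$$
Finally, $1/\lambda\le\Delta(D)$. □

**Proof of Theorem 1.5:** Proposition 4.3 gives a sign vector for each $\Omega$, with a constant independent of $\Omega$. There are finitely many sign vectors, so one of them works for arbitrarily large $\Omega$. □

### 4.2 Listing the Patterns

Call a pattern *heavy* if its weight is at least $\pi_0$. Each of our catalogues has at most $N/\pi_0$ heavy members. So Steps 2 and 3 take polynomial expected time, and it remains to carry out Step 1.

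If $\Lambda_j>1/\pi_0$, then $\mathcal G_j$ has no heavy member. We therefore work downwards through $O(\log(N/p))$ levels.

**Heavy basic patterns.** By (3.2), at most $2kN/\pi_0^2$ sets have $\beta_j(T)\ge\pi_0^2$. Also, $\beta_j(T)\ge\pi_0$ forces $2^{|T|}\le1/\pi_0$. We claim that a set $T$ with $\beta_j(T)\ge\pi_0$ can be built one element at a time through sets with $\beta_j\ge\pi_0^2$.

Let $T'\subset T$ be nonempty, with $\beta_j(T')<\pi_0^2$. Consider the spanning trees of $T$ in which $T'$ spans a subtree. Each is determined by that subtree and by the neighbour towards $T'$ of every other vertex. By (3.1), their total weight is at most
$$\tau(T')(2kD^2)^{|T\setminus T'|}\le\beta_j(T')R_j^{12|T|}<\pi_0\,\tau(T)\le2^{-|T|}\tau(T).$$
Summing over $T'$ shows that some spanning tree has no subtree of this kind. Growing that tree proves the claim.

So we start from singletons, add one element at a time, and retain the distinct sets with $\beta_j\ge\pi_0^2$. Each $\tau(T)$ is a determinant by the matrix-tree theorem. For each set with $\beta_j(T)\ge\pi_0$, we then list its at most $1/\pi_0$ sign vectors.

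**Heavy merged patterns.** We have $w_j(g)\le\pi(g)\le1$. So if $\Gamma$ has weight at least $\pi_0$, then its members are heavy, and its connected subsets also have weight at least $\pi_0$. By (3.3), there are at most $N/\pi_0$ such connected sets, counting those with zero pattern. They can therefore be grown one member at a time from the heavy members of $\mathcal B_j\sqcup\mathcal G_{j+1}$.

This proves the time bound of Algorithm 4.2.

### 4.3 Splitting and Pruning a Network

**Corollary 4.4 (Signs for a network)** *Let $F$ be $\kappa$-admissible with $\|v_i\|^2,\|w_i\|^2\le1/D$, where $D\ge2$ and $D/\log(\kappa D)\ge44$. There are signs such that $\sum_i\xi_iw_iw_i^T$ and $\sum_i\xi_iv_iv_i^T$ have norm at most $C\Delta(D)$, and*
$$\Big\|\sum_i\xi_iv_i\sigma_i(\langle w_i,x\rangle)\Big\|\le C\Delta(D)\|x\|\quad\text{for all }x.$$

**Proof:** Take $k=2$, and put
$$A_i(x,y)=\sqrt D\,(\langle w_i,x\rangle,\langle v_i,y\rangle),\qquad\tilde\sigma_i(a)=\sqrt D\,\sigma_i(a/\sqrt D),$$
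$$\varphi_i(a,b)=\tfrac16\big(a^2+b^2+b\,\tilde\sigma_i(a)\big).$$
Then (1.1) holds, and $\varphi_i$ satisfies the Lipschitz condition for tameness. As a function of $t$, the quotient $\tilde\sigma_i(ta)/t=a\int_0^1\tilde\sigma_i'(sta)\,ds$ has variation at most $\kappa|a|$. So $\varphi_i$ is $\kappa$-tame, and Theorem 1.5 gives
$$\Big|\sum_i\xi_i\big(\langle w_i,x\rangle^2+\langle v_i,y\rangle^2+\langle v_i,y\rangle\sigma_i(\langle w_i,x\rangle)\big)\Big|\le C\Delta(D)(\|x\|^2+\|y\|^2).$$
Setting $y=0$ or $x=0$ gives the two matrix bounds. For the remaining bound, subtract the sums at $(x,y)$ and $(x,-y)$, and maximize over $\|y\|=\|x\|$. □

We need two estimates on $\Delta$. First, $\log(\kappa D_0)\le C(\log C_0)\log(\kappa/\varepsilon)$. Hence $\Delta(D_0)/\varepsilon$ is uniformly as small as we wish when $C_0$ is large. Second, replacing $D_0$ by $2^hD_0$ multiplies $\lambda$ by at least $2^h/(1+h)$. Hence
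$$\Delta(2^hD_0)\le(1+h)2^{-h/2}\Delta(D_0),\qquad h=0,1,\dots\tag{4.7}$$

**Proof of Theorem 1.2:** Apply Corollary 4.4 with $D=D_0$, and divide the units by their signs. □

For units of unequal sizes, we repeatedly split the small ones. Put $\mu_i=\|v_i\|^2+\|w_i\|^2$.

**Algorithm 4.5 (Pruning by repeated splitting)**

**Given:** $F$, $\kappa$, $\varepsilon$

1. Put $s_i=0$ if $\mu_i\le\varepsilon/N$, and $s_i=1$ otherwise. Let $h_0\ge0$ be the least integer with $2^{-h_0}/D_0\le\varepsilon/N$.
2. For $h=h_0-1,\dots,0$:
   - Let $I=\{i:0<s_i\mu_i\le2^{-h}/D_0\}$, and put $b_i=\sqrt{s_i/2}$ for $i\in I$.
   - Form the network on $I$ with weight vectors $b_iw_i$, $b_iv_i$ and activations $b_i\sigma_i(\cdot/b_i)$. Take signs for it from Corollary 4.4 with $D=2^hD_0$.
   - Reverse all the signs if necessary, so that $\sum_{i\in I}\xi_is_i\mu_i\le0$.
   - Replace $s_i$ by $(1+\xi_i)s_i$ for $i\in I$.

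**Output:** $s$

**Time:** at most $1+\log_2N$ sign computations

**Proof of Theorems 1.3 and 1.4:** Step 1 changes the output by at most $\varepsilon\|x\|/2$, because $\|v_i\|\|w_i\|\le\mu_i/2$.

The network in round $h$ is admissible as long as $\sum_is_iw_iw_i^T$ and $\sum_is_iv_iv_i^T$ have norm at most 2. Its $i$-th unit computes $(s_i/2)v_i\sigma_i(\langle w_i,x\rangle)$. So the round changes each of the two matrices by at most $C\Delta(2^hD_0)$, and the output by at most $C\Delta(2^hD_0)\|x\|$. By (4.7) and the choice of $C_0$, the numbers $C\Delta(2^hD_0)$ sum to at most $\varepsilon/2$. By induction every round is legitimate, and the total error is at most $\varepsilon\|x\|$.

Also by induction, every unit that survives round $h$ has $s_i\mu_i>2^{-h}/D_0$. So at the end every surviving unit has $s_i\mu_i>1/D_0$. The sum $\sum_is_i\mu_i$ never exceeds $r$, and hence at most $rD_0$ units survive.

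For Theorem 1.4, obtain each sign vector from Algorithm 4.2, with range parameter $2\Omega$ and failure probability $p/(1+\log_2N)$. The proof of Corollary 4.4 then gives the two matrix bounds, and the network bound for $1/\Omega\le\|x\|\le\Omega$. □

On a ball, the assumption on $\sigma_i'$ can be dropped at a doubly logarithmic price.

**Corollary 4.6 (Arbitrary Lipschitz activations)** *Let $\|V\|,\|W\|\le1$ and $\|V\|_F^2+\|W\|_F^2\le r$, where $r\ge3$. Let each $\sigma_i$ be 1-Lipschitz with $\sigma_i(0)=0$. Then $F$ can be pruned, with error at most $\varepsilon$ on the unit ball, to*
$$Cr\varepsilon^{-2}\log(1/\varepsilon)\big(\log(1/\varepsilon)+\log\log r\big)$$
*reweighted units.*

**Proof:** Interpolate $\sigma_i$ linearly at $0$ and at the points $\pm\|w_i\|(1+\varepsilon)^{-l}$, $l=0,1,\dots$. Stop at the first $l$ for which these points have absolute value at most $\varepsilon\|w_i\|/\sqrt r$. Extend the interpolant by constants. The new network is $\kappa$-admissible with $\kappa=C\varepsilon^{-1}\log(r/\varepsilon)$. Apply Theorem 1.3 to it.

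For $|a|\le\|w_i\|$, the interpolation error is at most $\varepsilon|a|+\varepsilon\|w_i\|/\sqrt r$. On the unit ball, interpolation therefore changes the original network by at most $2\varepsilon$. By the last assertions of Theorem 1.3, it changes the reweighted network by at most $\sqrt2(\sqrt2+1)\varepsilon$. The total error is at most $7\varepsilon$, and we rescale $\varepsilon$. □

## 5 Lower Bounds

**Proposition 5.1 (Dependence on the error)** *Take a simple $D$-regular graph on $d$ vertices. For each edge $\{a,b\}$, take a ReLU unit with $v=w=(e_a+e_b)/\sqrt{2D}$. This network is 2-admissible, with $r=d$ and $N=rD/2$. Every network that uses at most half of these units, even with new output vectors, has error at least $\|x\|/\sqrt{32\pi D}$ at some $x\ne0$.*

**Proof:** The norm condition follows from $(x_a+x_b)^2\le2x_a^2+2x_b^2$. Let $x$ be standard Gaussian. The functions $x_ax_b$ are orthonormal, and each is orthogonal to all units except the one on $\{a,b\}$.

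Write $x_ax_b=(\gamma^2-\gamma'^2)/2$, where $\gamma,\gamma'=(x_a\pm x_b)/\sqrt2$ are independent standard Gaussians. This gives
$$E\big[x_ax_b\max(\langle w,x\rangle,0)\big]=\|w\|/\sqrt{8\pi}.$$
By Bessel's inequality, each missing unit adds at least $1/(8\pi D^2)$ to the mean squared error. The total is at least $d/(32\pi D)=E\|x\|^2/(32\pi D)$. □

So in both Theorem 1.2 and Theorem 1.3, $D_0$ must be at least a constant times $\varepsilon^{-2}$.

**Proposition 5.2 (Dependence on the activations)** *Let $D\ge1$ be an integer, $M=2^D$, and $d\ge2M4^M$. There is a $(2M+4)$-admissible network with $r=2d$ for which every reweighting with at most $rD/8$ nonzero weights has error at least $1/6$ at some unit vector.*

**Proof:** List $\{\pm1\}^D$ as $\omega_0,\dots,\omega_{M-1}$. For $i\le D$, let $\sigma_i$ vanish outside $(0,2/\sqrt D)$ and interpolate linearly the values
$$\sigma_i(2^{-l}/\sqrt D)=\omega_{l,i}\,2^{-l}/(3\sqrt D),\qquad0\le l<M.$$
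It is 1-Lipschitz and has at most $M+2$ breakpoints. For each coordinate $u\le d$, take a block of $D$ units with these activations and with $v=w=e_u/\sqrt D$.

If at most $dD/4$ weights $s_{u,i}$ are nonzero, then at least $d/2$ blocks have lost at least half of their units. For each such block, choose $l$ so that $\omega_l$ agrees with the signs of $(s_{u,i}-1)_i$. At $x_u=2^{-l}$, the error in coordinate $u$ is
$$\frac{x_u}{3D}\sum_i|s_{u,i}-1|\ge\frac{x_u}6.$$
At least $4^M$ of these blocks share the same $l$. Put $x_u=2^{-l}$ on $4^l$ of them, and $x_u=0$ elsewhere. □

For a fixed error below $1/6$, the order $r\log\kappa$ in Theorem 1.3 is therefore optimal. Taking $d=2M4^M$ shows that the order $r\log\log r$ in Corollary 4.6 is optimal as well.

## 6 Conclusion

The splitting property proved for linear maps in [MSS15] holds for one-hidden-layer networks with the usual activation functions and arbitrary biases. As a consequence, a network with bounded operator norms can be pruned in polynomial time to a width proportional to its input and output dimensions, with a fixed worst-case error on a prescribed range of inputs. For arbitrary Lipschitz activations on a ball, an additional factor $\log\log r$ is necessary and sufficient.

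For fixed $\kappa$, our upper and lower bounds differ by a factor $\log^2(1/\varepsilon)$, and we do not know whether it can be removed. The algorithms succeed with high probability but do not certify their output. We have not optimized the degree of their running time.
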